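# The Attainable Variance-Dependent Regret Bounds for Reinforcement Learning with Multinomial Logit Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent regret bounds for Markov decision processes with multinomial logit (MNL) transitions scale with the variance that the learner encounters. That quantity depends on the algorithm as well as the instance. We determine which bounds are attainable in terms of the instance's own variance $v^\star$, the variance of the optimal policy's return.

Let $R(v)$ be an algorithm's worst regret on instances with $v^\star\le v$, in dimension $d$ with horizon $H$ and $K$ episodes. Above a burn-in level and up to logarithmic factors, a function $R$ is attainable if and only if $R(0)R(v)\ge d^2HKv$ for all $v$. Hence the optimal bounds are $b+d^2HKv^\star/b$, and the rate $d\sqrt{HKv^\star}$ is impossible. For a fixed initial state we also determine the burn-in level up to polynomial factors, for every dimension, parameter norm and number of reachable states. It is given by an explicit spherical integral, which replaces the inverse curvature $1/\kappa$.

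## 1 Introduction

The worst-case regret of reinforcement learning (RL) is well understood for tabular Markov decision processes (MDPs) and for linear transition models (Azar et al., 2017; Zhou et al., 2021). The MNL-MDP of Hwang and Oh (2023) replaces the linear model by a softmax, so that every parameter defines valid transition probabilities. Kim et al. (2026) and Boudart et al. (2026) recently gave variance-adaptive bounds for this model, with the aim of describing the difficulty of an individual instance.

Two obstacles to that aim remain. First, the variance in these bounds is measured along the learner's own trajectories. Upper and lower bounds that agree in this quantity do not compare one algorithm with another, because the other algorithm may visit different states. Boudart et al. (2026) therefore ask whether the variance can be measured under the optimal policy instead. This is possible for logistic bandits (Abeille et al., 2021), and its analogue holds in statistical learning (Xu and Zeevi, 2025).

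Second, the bounds contain an additive term that grows with $1/\kappa$, where $\kappa$ is the least curvature of the softmax. Nearly deterministic transitions make $\kappa$ small, so this term is largest where variance adaptivity should help most.

**Table 1.** Regret bounds for MNL-MDPs, without logarithmic factors. Here $B$ bounds the logits, $\sigma^2_{k,h}$ and $\bar\sigma^2$ are variances along the learner's trajectories, and $v^\pi$ is the return variance of policy $\pi$. The number $N$ is given in Definition 3, and the rows involving it assume a fixed initial state.

| | Paper | Main term | Additive term |
|---|---|---|---|
| Upper | Cho et al. (2024); Li et al. (2024) | $dH^2\sqrt K$ | $\mathrm{poly}/\kappa$ |
| | Kim et al. (2026); see Remark 10 | $dH\sqrt{\sum_{k,h}\sigma_{k,h}^2}$ | $\mathrm{poly}/\kappa$ |
| | Boudart et al. (2026) | $BdH^2\bar\sigma\sqrt K$ | $\mathrm{poly}(1/\kappa)$ |
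| | **Theorem 6**, no penalty | $d\sqrt{H\sum_k v^{\pi_k}}$ | $\mathrm{poly}\cdot N$ |
| | **Theorem 6**, with penalty | $b+d^2HKv^\star/b$ | $\mathrm{poly}\cdot N$ |
| Lower | Park et al. (2025) | $dH^{3/2}\sqrt K$ | |
| | **Theorems 7 and 8** | $R(0)R(v)\gtrsim d^2HKv$ | $H\min\{K,N/B\}$ |

This paper addresses both obstacles. Its contributions are as follows.

- **A characterization of the attainable bounds.** Corollary 9 gives a necessary and sufficient condition for a bound in terms of $v^\star$. It is sharp in $d$, $H$, $K$ and $v^\star$ up to logarithmic factors.

- **An impossibility theorem.** The learner's variance cannot be replaced by $v^\star$ in the existing bounds (Theorem 7). In fact, every minimax-optimal algorithm pays the full rate $dH^{3/2}\sqrt K$ on some instance whose optimal return is deterministic.

- **The burn-in for all parameter ranges.** Theorems 6 and 8 identify the additive term with $N$, up to polynomial factors. With at most $U$ reachable states, $N\le\min\{e^B,\sqrt{Ue^B},\,2(1+B)^{d/2}\}$, whereas $1/\kappa$ can be of order $Ue^B$ or larger.

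- **One algorithm for all the optimal bounds.** A single penalty parameter selects the bound. With no penalty, the algorithm has a realized-variance bound whose main term depends on $B$ only logarithmically.

## 2 Related Works

Variance-dependent bounds are known for tabular MDPs (Zanette and Brunskill, 2019; Zhou et al., 2023), linear MDPs (Zhao et al., 2026) and general model classes (Wang et al., 2025). They use the learner's variance or a maximum over policies or states. Bounds in terms of the comparator's variance are available with full information (Maurer and Pontil, 2009; Chen et al., 2021; Xu and Zeevi, 2025), and we borrow variance penalization from that literature. The closest precedent for our product inequality is Lattimore (2015), who determined the cost of favoring prescribed arms in a finite bandit.

Dong et al. (2019) showed that logistic bandits can hide one good action among exponentially many. Jun et al. (2021) and Bakhtiari et al. (2025) proved related lower bounds for pure exploration and for the eluder dimension. Theorem 8 refines such constructions. Lemma 2 supplies the matching upper bound. It combines a symmetrization like that of Dong et al. with the parametrization of Minty (1962).

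Our confidence sets are standard (Liu et al., 2022; Lee et al., 2024). The chain in Theorem 7 follows Zhou et al. (2021) and Park et al. (2025). Its analysis adapts soft covering (Han and Verdú, 1993) to a learner that knows the codebook, and uses the Gaussian smoothing argument of Kakade and Ng (2004).

## 3 Multinomial Logit Markov Decision Process

The state and action sets are finite, and the rewards $r(s,a)\in[0,1]$ are known. In episode $k\le K$, the learner sees an initial state $s_{k,1}$. It chooses a policy $\pi_k$, possibly at random, from the finite set $\Pi$ of deterministic Markov policies, and observes the trajectory. The initial state is either *fixed* or *arbitrary*. An arbitrary initial state may depend on the past.

**Definition 1 (MNL-MDP).** At step $h\le H$, the next state lies in a known set $\mathcal S_h(s,a)$ of size at most $U$, and has probability
$$p_{\theta_h^\star}(s'\mid s,a)\ \propto\ \exp\big(\phi(s,a,s')^\top\theta_h^\star\big).$$
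The features are known and satisfy $\|\phi\|\le1/2$. The parameter $\Theta^\star=(\theta^\star_1,\dots,\theta_H^\star)$ is unknown, and each $\theta_h^\star$ lies in $\mathcal B=\{\theta\in\mathbb R^d:\|\theta\|\le B\}$. We assume $d,U\ge2$ and $B\ge1$.

In the notation of Kim et al. (2026), $B=2B_\Phi B_\theta$. Let $G\in[0,H]$ be the total reward of an episode. Write $V^\pi_\Theta$ and $v^\pi_\Theta$ for its mean and variance under policy $\pi$ and parameter $\Theta$, from the current initial state. We omit the subscript when $\Theta=\Theta^\star$. The regret is
$$\mathrm{Reg}=\sum_{k=1}^K\Big(\max_\pi V^\pi-V^{\pi_k}\Big).$$

Kim et al. measure noise by $\sigma^2(s,a)=\max_{\|f\|_\infty\le1}\mathrm{Var}(f(s')\mid s,a)$. The law of total variance gives
$$v^\pi\le\frac{H^2}{4}\min\Big\{1,\ \mathbb E^\pi\sum_h\sigma^2(s_h,a_h)\Big\}.\tag{1}$$

**Definition 2 (Regret profile).** Let $v^\star$ be the least return variance of an optimal policy. Fix $d,H,B,U,K$ and an algorithm. Its profile $R(v)$ is the supremum of $\mathbb E\,\mathrm{Reg}$ over MNL-MDPs with a fixed initial state and $v^\star\le v$.

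Thus $R$ is nondecreasing, and $R(H^2)$ is the worst-case regret.

**Definition 3 (Burn-in number).** Put $\lambda=\min\{B,\log U\}$ and $\beta=(B+\lambda)/2$. For $u$ uniform on the unit sphere of $\mathbb R^n$, let
$$N_n=\Big(\mathbb E\,e^{-\beta(1-u_1)}\Big)^{-1},\qquad N=N_d.$$

The number $N$ has order $e^\beta$ when $d\ge\beta^2$, and order $\beta^{(d-1)/2}$ when $d$ is fixed (Lemma 12).

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $\iota=\log(3BHK)$. We write $\mathrm D(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ for the squared Hellinger distance. The symbols $\mathrm D^\pi$ and $\mathrm{KL}^\pi$ denote divergences between trajectory laws under $\pi$. Proofs are in Appendix A.

## 4 Multinomial Logit Parameter Estimation Procedure

### 4.1 Likelihood Confidence Sets

Let $\mathcal L_{k,h}$ be the negative log-likelihood of the step-$h$ transitions observed before episode $k$. Set $\gamma=2\log(HK(3BK)^d)+3\le Cd\iota$. Starting from $\mathcal C_{1,h}=\mathcal B$, define
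$$\mathcal C_{k,h}=\Big\{\theta\in\mathcal C_{k-1,h}:\mathcal L_{k,h}(\theta)\le\min_{\mathcal B}\mathcal L_{k,h}+\gamma\Big\},\qquad\mathcal C_k=\prod_h\mathcal C_{k,h}.$$
These sets are compact, convex and nested.

Let $\bar{\mathrm D}_{j,h}(\theta)$ be the expectation of $\mathrm D(p_{\theta_h^\star},p_\theta)$ at the state-action pair of step $h$ in episode $j$. It is conditional on the earlier episodes and on $s_{j,1}$, and it averages over the draw of $\pi_j$.

**Lemma 1 (Confidence sets).** There is an event $\mathcal E$ of probability at least $1-1/K$ on which the following hold for all $k\le K+1$ and all $h$.

1. The set $\mathcal C_{k,h}$ contains every point of $\mathcal B$ within distance $1/K$ of $\theta_h^\star$.
2. Every $\theta\in\mathcal C_{k,h}$ satisfies $\sum_{j<k}\bar{\mathrm D}_{j,h}(\theta)\le2\gamma$.

### 4.2 A Design for Rare Transitions

A parameter can fit the data while making some unobserved transition much more likely than it really is. Ruling out such parameters one at a time is expensive. The next inequality shows that a test for one of them must also give information about the others.

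**Lemma 2 (Overlap inequality).** Let $(x,\theta)$ be a random pair in $\mathbb R^d\times\mathbb R^d$ with $\|x\|\le1$ and $\|\theta\|\le B$. Let $(x',\theta')$ be an independent copy. Then
$$\mathbb E\min\Big\{1,\ \exp\big(x^\top\theta'-\min\{\lambda,x^\top\theta\}\big)\Big\}\ \ge\ \frac1{2N_{d+1}}.$$

**Lemma 3 (Design).** Fix an initial state, a parameter $\bar\Theta\in\mathcal B^H$, a nonempty set $\Pi'\subseteq\Pi$ and $\epsilon>0$. There is a distribution $q$ on $\Pi'$ such that, for every $\Theta\in\mathcal B^H$,
$$\max_{\pi\in\Pi'}\mathrm{KL}^\pi(\bar\Theta\|\Theta)\ge\epsilon\quad\Longrightarrow\quad\mathbb E_{\pi\sim q}\mathrm{KL}^\pi(\bar\Theta\|\Theta)\ge\frac{c\,\epsilon}{dB^3H^2N_{d+1}}.$$

## 5 Variance-Penalized MNL-MDP Algorithm

Fix a penalty $\eta\in[0,1/H]$ and put $J_\Theta^\pi=V_\Theta^\pi-\eta v_\Theta^\pi$. Let $\Pi_k$ contain the policies that maximize $J^\pi_\Theta$ for some $\Theta\in\mathcal C_k$. Define
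$$w_k=\max_{\pi\in\Pi_k}\ \max_{\Theta,\Theta'\in\mathcal C_k}\big(J^\pi_\Theta-J^\pi_{\Theta'}\big),\qquad\rho_k=\max_{\pi\in\Pi_k}\ \max_{\Theta,\Theta'\in\mathcal C_k}\mathrm D^\pi(\Theta,\Theta').$$
Set $\Lambda=C_1dB^3H^2$ and $\Xi=C_2\,dB^5H^4\gamma N_{d+1}$ for sufficiently large absolute constants $C_1$ and $C_2$.

**Algorithm 1 (`VP-MNL`).** Repeat the following until $K$ episodes have been played, with $k$ denoting the next episode.

1. Observe $s_{k,1}$ and compute $\mathcal C_k$, $\Pi_k$, $w_k$ and $\rho_k$.
2. *Regular episode.* If the initial states are arbitrary, or $w_k\ge\Lambda\rho_k$, or $\rho_k\le1/K$, play a policy attaining the maximum in $w_k$.
3. *Search batch.* Otherwise, let $\bar\Theta$ be the centroid of $\mathcal C_k$. Take $q$ from Lemma 3 with $\Pi'=\Pi_k$ and $\epsilon=\rho_k/8$. Play $\lceil\Xi/\rho_k\rceil$ episodes with independent draws from $q$.

If $\mathcal C_k$ ever has zero volume, the algorithm plays arbitrarily. This does not happen on $\mathcal E$.

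To analyze regular episodes, run $\pi$ under $\Theta^\star$ up to step $h$ and draw two independent successors $s'$ and $s''$. Let
$$x_h=\phi(s_h,a_h,s')-\phi(s_h,a_h,s''),\qquad m_h=\max_{\theta\in\mathcal C_{k,h}}|x_h^\top(\theta-\theta^\star_h)|,$$
and define
$$z_k(\pi)=\sum_h\max_{\theta\in\mathcal C_{k,h}}\mathbb E\Big[\big(x_h^\top(\theta-\theta_h^\star)\big)^2\,\mathbb I(m_h\le1)\Big],\qquad\ell_k(\pi)=\max_{\Theta\in\mathcal C_k}\mathrm{KL}^\pi(\Theta^\star\|\Theta).$$
The truncation at $m_h\le1$ keeps powers of $B$ out of the main term.

**Lemma 4 (Variance-dependent width).** For every $\pi\in\Pi$ and $\Theta\in\mathcal C_k$,
$$|J^\pi_\Theta-J^\pi|\le3\sqrt{v^\pi z_k(\pi)}+CdB^2H\,\ell_k(\pi).$$

**Lemma 5 (Potential bounds).** On $\mathcal E$, the sums over regular episodes satisfy
$$\sum_kz_k(\pi_k)\le Cd^2H\iota^2,\qquad\sum_k\ell_k(\pi_k)\le Ce^{2B}B^2d^2H\iota^2.$$

## 6 Regret Analysis

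Set
$$\Gamma=\begin{cases}d^4B^9H^7\iota^2\,N&\text{for a fixed initial state},\\ d^3B^4H^2\iota^2\,e^{2B}&\text{for arbitrary initial states}.\end{cases}$$

**Theorem 6 (Regret upper bound of `VP-MNL`).** With probability at least $1-1/K$, every sequence of policies $\pi'_1,\dots,\pi'_K\in\Pi$ satisfies
$$\sum_k\big(V^{\pi'_k}-V^{\pi_k}\big)\le\eta\sum_k\big(v^{\pi'_k}-v^{\pi_k}\big)+Cd\iota\sqrt{H\sum_kv^{\pi_k}}+C\Gamma.\tag{2}$$
Consequently, for every $b\ge C\Gamma$ there is a choice of $\eta$ for which
$$\mathbb E\,\mathrm{Reg}\le b+\frac{Cd^2H\iota^2}{b}\ \mathbb E\sum_kv^\star(s_{k,1}).\tag{3}$$

With $\eta=0$, inequality (2) is a realized-variance bound, and its main term is at most $C\iota dH^{3/2}\sqrt K$ by (1). With $\eta>0$, the negative term in (2) cancels the learner's variance.

If $v^\star$ were known, tuning $b$ in (3) would give the rate $d\sqrt{HKv^\star}$. The next theorem shows that no algorithm can do this tuning from data.

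**Theorem 7 (Product lower bound).** Suppose $H\ge3$, $d\ge C\log H$ and $B\ge2\log(11H)$. For any algorithm, put $\bar R(v)=\max\{R(v),d^4H^3\}$. Then
$$\bar R(0)\,\bar R(v)\ge c\,d^2HKv\qquad\text{for all }v\in[0,H^2].$$

The difficult part is the factor $d^2H$. A learner only needs to *detect* that a high-variance branch is worth entering, and detection can be much cheaper than estimation. In our construction the action set is a code, and the branch is worth entering when the parameters are codewords. Testing for this takes as many episodes, in order, as estimating the parameters.

**Theorem 8 (Burn-in lower bound).** Suppose $H\ge2$ and $B\ge6$. Any algorithm with
$$R(0)\le cH\min\{K,N/B\}$$
has $R(H^2)\ge cHK$. In particular, every algorithm has worst-case regret at least $cH\min\{K,N/B\}$.

Thus, up to polynomial factors, the restriction $b\ge C\Gamma$ for a fixed initial state cannot be relaxed without incurring linear regret.

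**Corollary 9 (Attainable profiles).** Assume the hypotheses of Theorem 7. Let $F$ be nondecreasing on $[0,H^2]$ with $F(0)\ge C\Gamma$.

1. If some algorithm has $R\le F$, then $F(0)F(v)\ge c\,d^2HKv$ for all $v$.
2. If $F(0)F(v)\ge C\iota^2d^2HKv$ for all $v$, then `VP-MNL` has $R\le F$ for a suitable $\eta$.

*Proof.* The first claim follows from Theorem 7, because $\Gamma\ge d^4H^3$. For the second, take $b=F(0)/2$ in (3). Each of the two terms is then at most $F(v)/2$. ∎

For example, fix $d,H,B,U$ and let $K$ grow. If $R(0)$ is polylogarithmic in $K$, then the worst-case regret is $K^{1-o(1)}$. This excludes every bound of the form $\tilde O(\sqrt{Kv^\star}+1)$, whatever its dependence on $d,H,B,U$ and $\kappa$. Conversely, worst-case regret at most $A\,dH^{3/2}\sqrt K$ forces $R(0)\ge c\,dH^{3/2}\sqrt K/A$ for large $K$.

**Remark 10 (The horizon factor).** The proof of Theorem 7 uses only instances in which every trajectory has $\sum_h\sigma^2\le2$, and it allows $B=O(\log H)$. For $K\ge Cd^6H^3$, it gives regret at least $c\,dH^{3/2}\sqrt K$ on that family. All reachable states there have probability at least $1/\mathrm{poly}(H)$. Taking $K$ to be a large polynomial in $d$ and $H$ shows that the main term $dH\sqrt{\sum\sigma^2_{k,h}}$ stated by Kim et al. (2026) needs a further factor $\sqrt H$ in general. By (1) and (2), that factor suffices in expectation. Our proofs do not use their theorems.

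## 7 Limitations

The results concern statistical limits, and we do not claim that `VP-MNL` is computationally efficient. The polynomial multiplying $N$ is not optimized. For arbitrary initial states, the upper bound (3) and both lower bounds apply, but we have not determined the sharp burn-in.

## Appendix A: Missing Proofs

The auxiliary Lemmas 11 and 12 and the cited facts (F1)–(F4) are stated in Appendix B.

### A.1 Proof of Lemma 1

Fix $h$ and $\theta$. Let $y_j$ be the likelihood ratio $p_\theta/p_{\theta_h^\star}$ of the step-$h$ transition in episode $j$. The conditional mean of $\sqrt{y_j}$ is $1-\bar{\mathrm D}_{j,h}(\theta)/2$. Hence
$$\prod_{j<k}\sqrt{y_j}\,e^{\bar{\mathrm D}_{j,h}(\theta)/2}$$
is a nonnegative supermartingale.

Apply Ville's maximal inequality for each $h$ and each point of a $1/K$-net of $\mathcal B$ of size at most $(3BK)^d$. Each log-likelihood term and each $\bar{\mathrm D}_{j,h}$ is $1$-Lipschitz in $\theta$. Therefore, with probability at least $1-1/K$, for all $k$, $h$ and $\theta\in\mathcal B$,
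$$\mathcal L_{k,h}(\theta)-\mathcal L_{k,h}(\theta_h^\star)\ge\sum_{j<k}\bar{\mathrm D}_{j,h}(\theta)-(\gamma-1).$$
This gives $\mathcal L_{k,h}(\theta_h^\star)\le\min\mathcal L_{k,h}+\gamma-1$. The first claim follows because $\mathcal L_{k,h}$ is $K$-Lipschitz. For $\theta\in\mathcal C_{k,h}$ the left side is at most $\gamma$, which gives the second claim. ∎

### A.2 Proof of Lemma 2

Put $t=x^\top\theta$ and $z=\frac12(\sqrt B\,x+\theta/\sqrt B)$, and use primes for the independent copy. Then
$$\|z\|^2\le\frac{B+t}2,\qquad(x-x')^\top(\theta-\theta')\le\|z-z'\|^2.$$
The exponent in the lemma is $E=x^\top(\theta'-\theta)+(t-\lambda)_+$. Let $E'$ be the same expression with the two copies exchanged.

Let $\hat z$ be the projection of $z$ onto the ball of radius $\sqrt\beta$, and write $a=\|z\|$ and $\hat a=\|\hat z\|$. Since $\frac12(t-\lambda)_+\ge(a^2-\beta)_+=a^2-\hat a^2$,
$$\tfrac12(E+E')\ge-\tfrac12\|z-z'\|^2+(a^2-\hat a^2)+(a'^2-\hat a'^2).$$
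Projection preserves directions and does not increase norms, so
$$\|z-z'\|^2-\|\hat z-\hat z'\|^2\le(a+a')^2-(\hat a+\hat a')^2\le2(a^2-\hat a^2)+2(a'^2-\hat a'^2).$$
The last inequality is equivalent to $|\hat a-\hat a'|\le|a-a'|$. It follows that $\frac12(E+E')\ge-\frac12\|\hat z-\hat z'\|^2$, and hence
$$\min\{1,e^E\}+\min\{1,e^{E'}\}\ge e^{-\|\hat z-\hat z'\|^2/2}.$$

Append a nonnegative coordinate to $\hat z$ to obtain a point $\sqrt\beta\,u$ with $u$ a unit vector in $\mathbb R^{d+1}$. This can only increase distances. The right side is therefore at least $\mathsf k(u,u')=e^{-\beta(1-u^\top u')}$.

Let $\mu$ be the law of $u$ and $\mu_0$ the uniform law. The kernel $\mathsf k$ is positive semidefinite, and $\int\mathsf k(u,\cdot)\,d\mu_0=1/N_{d+1}$ for every $u$. Thus
$$0\le\iint\mathsf k\,d(\mu-\mu_0)\,d(\mu-\mu_0)=\mathbb E\,\mathsf k(u,u')-1/N_{d+1}.$$
Since $E$ and $E'$ have the same law, the lemma follows. ∎

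### A.3 Proof of Lemma 3

**Reduction to one step.** For a state-action pair $e$ at step $h$, let $\mathrm{kl}_e(\theta)=\mathrm{KL}(p_{\bar\theta_h}(\cdot\mid e)\|p_\theta(\cdot\mid e))$. Let $I_h^\pi(\theta)$ be its mean when $e$ is generated by $\pi$ under $\bar\Theta$. The chain rule gives
$$\mathrm{KL}^\pi(\bar\Theta\|\Theta)=\sum_hI_h^\pi(\theta_h).$$

Put $\epsilon'=\epsilon/H$ and $\mathcal T_h=\{\theta\in\mathcal B:\max_{\pi\in\Pi'}I_h^\pi(\theta)\ge\epsilon'\}$. Any $\Theta$ satisfying the premise has $\theta_h\in\mathcal T_h$ for some $h$. It suffices to find, for each $h$, a distribution $q_h$ with $\mathbb E_{q_h}I_h^\pi\ge c\epsilon'/(dB^3N_{d+1})$ on $\mathcal T_h$. We then take $q$ to be the average of the $q_h$.

The set $\Pi'$ is finite and $\mathcal T_h$ is compact, so the minimax theorem applies. It reduces the task to finding a good mixture against each finitely supported prior on $\mathcal T_h$.

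Draw $\theta$ from such a prior. Choose $\pi_\theta\in\Pi'$ with $I_h^{\pi_\theta}(\theta)\ge\epsilon'$, and generate $e$ by $\pi_\theta$ under $\bar\Theta$. Let $\theta'$ be an independent draw from the prior. We must show that
$$X:=\mathbb E\,\mathrm{kl}_e(\theta')\ge\frac{c\,\epsilon'}{dB^3N_{d+1}}.\tag{4}$$

**The quadratic part.** This step is a version of the decoupling argument of Russo and Van Roy (2016). Write $\bar p=p_{\bar\theta_h}(\cdot\mid e)$ and $\delta=\theta-\bar\theta_h$. Put $M=\mathbb E\,\delta\delta^\top$ and $\Sigma_\theta=\mathbb E[\mathrm{Cov}_{\bar p}(\phi)\mid\theta]$. Then
$$\delta^\top\Sigma_\theta\delta\le(\delta^\top M^\dagger\delta)\operatorname{tr}(M\Sigma_\theta).$$
The first factor has mean at most $d$. The second has mean at most $56B^2X$ by Lemma 11. By Markov's inequality applied to each, with probability at least $1/2$,
$$\delta^\top\Sigma_\theta\delta\le Q:=896\,dB^2X.$$

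If $Q\ge\epsilon'/2$, then (4) holds. Assume $Q<\epsilon'/2$, and condition both $\theta$ and $\theta'$ on this event. Under the conditioned prior, $\mathbb E\,\mathrm{kl}_e(\theta')\le4X$.

**The exponential part.** For each successor $s$ of $e$, put $x_s=\phi(e,s)-\mathbb E_{\bar p}\phi$, so that $\|x_s\|\le1$. Let $\mathrm{Ent}\le\log U$ be the entropy of $\bar p$. Since $\log\bar p_s=x_s^\top\bar\theta_h-\mathrm{Ent}$,
$$a_s(\theta):=\bar p_s\,e^{x_s^\top\delta}=\exp(x_s^\top\theta-\mathrm{Ent}).$$
With $\psi(y)=e^y-1-y$, we have
$$\mathrm{kl}_e(\theta)=\log(1+\Psi(\theta)),\qquad\Psi(\theta)=\sum_s\bar p_s\,\psi(x_s^\top\delta).$$

Let $T=\{s:x_s^\top\delta\ge1\}$ and $\tau=\min\{1,\sum_{s\in T}a_s(\theta)\}$. We have $\psi(y)\le y^2$ for $y\le1$, $\psi(y)\le e^y$ for $y\ge1$, and $\mathrm{kl}_e\le2B$. These give
$$\mathrm{kl}_e(\theta)\le\mathrm{Var}_{\bar p}(\phi^\top\delta)+2B\tau.$$
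Taking conditional expectations yields $\mathbb E[\tau\mid\theta]\ge\epsilon'/(4B)$.

We now bound the mean of $Y=\min\{1,\sum_{s\in T}a_s(\theta')\}$ from both sides.

For the upper bound, use $e^y\le2\psi(y)+2$ and $\min\{1,2\Psi\}\le3\log(1+\Psi)$. Chebyshev's inequality gives $\bar p(T)\le\mathrm{Var}_{\bar p}(\phi^\top\delta)$. Hence
$$\mathbb EY\le3\,\mathbb E\,\mathrm{kl}_e(\theta')+2\,\mathbb E\,\bar p(T)\le12X+2Q.$$

For the lower bound, choose weights $\omega_s$ on $T$ proportional to $a_s(\theta)$ and summing to $\tau$. Then $\omega_s\le\min\{1,a_s(\theta)\}$. Also $\min\{\mathrm{Ent},x_s^\top\theta\}\le\min\{\lambda,x_s^\top\theta\}$. Therefore
$$Y\ge\sum_{s\in T}\min\{\omega_s,a_s(\theta')\}\ge\sum_{s\in T}\omega_s\min\Big\{1,\exp\big(x_s^\top\theta'-\min\{\lambda,x_s^\top\theta\}\big)\Big\}.$$
Given $\theta$, draw $(e,s)$ with probability proportional to $\mathbb P(e\mid\theta)\,\omega_s$, and set $x=x_s$. The normalizing constant is $\mathbb E[\tau\mid\theta]\ge\epsilon'/(4B)$, and the law of $\theta$ is unchanged. Lemma 2 now gives
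$$\mathbb EY\ge\frac{\epsilon'}{8BN_{d+1}}.$$
Combining the two bounds proves (4). ∎

### A.4 Proof of Lemma 4

Let $f=G-\eta(G-V^\pi)^2$. Since $\eta\le1/H$, we have $|f|\le H$. Moreover $f$ is a $3$-Lipschitz function of $G$, so $\mathrm{Var}(f)\le9v^\pi$.

Let $Z$ be the trajectory likelihood ratio of $\Theta$ to $\Theta^\star$. With expectations taken under $\Theta^\star$,
$$J_\Theta^\pi-J^\pi=\mathbb E[f(Z-1)]+\eta(V_\Theta^\pi-V^\pi)^2.$$
By Pinsker's inequality, the last term is at most $H\ell_k(\pi)$.

Put $\delta_h=\theta_h-\theta_h^\star$. Let $\xi_h$ be $\phi(s_h,a_h,s_{h+1})^\top\delta_h$ minus its conditional mean. Let $\mathrm{kl}_h=\mathrm{KL}(p_{\theta_h^\star}\|p_{\theta_h})$ at $(s_h,a_h)$. Then $\log Z=\sum_h(\xi_h-\mathrm{kl}_h)$, so
$$Z-1=\sum_h\xi_h+(Z-1-\log Z)-\sum_h\mathrm{kl}_h.$$
Both $Z-1-\log Z$ and $\sum_h\mathrm{kl}_h$ are nonnegative and have mean $\mathrm{KL}^\pi(\Theta^\star\|\Theta)$. Together they contribute at most $2H\ell_k(\pi)$ in absolute value.

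Let $f_h(s')$ be the conditional mean of $f$ given the history through $(s_h,a_h)$ and given $s_{h+1}=s'$. Then
$$\mathbb E[f\xi_h]=\tfrac12\mathbb E\big[(f_h(s')-f_h(s''))\,x_h^\top\delta_h\big].$$
By orthogonality of martingale increments,
$$\sum_h\mathbb E\big(f_h(s')-f_h(s'')\big)^2=2\,\mathrm{Var}(f)\le18v^\pi.$$
By Cauchy–Schwarz, the events $\{m_h\le1\}$ contribute at most $3\sqrt{v^\pi z_k(\pi)}$ to $|\sum_h\mathbb E[f\xi_h]|$. The events $\{m_h>1\}$ contribute at most $H\sum_h\mathbb E\,m_h^2$.

Apply (F1) to $\mathcal C_{k,h}-\theta_h^\star$, and then Lemma 11, to get
$$\mathbb E\,m_h^2\le d\max_{\theta_h\in\mathcal C_{k,h}}\mathbb E(x_h^\top\delta_h)^2\le112\,dB^2\max_{\theta_h\in\mathcal C_{k,h}}\mathbb E\,\mathrm{kl}_h.$$
Because $\mathcal C_k$ is a product set, these last maxima sum to $\ell_k(\pi)$. ∎

### A.5 Proof of Lemma 5

Fix $h$. For a regular episode $j$, let $F_j=\mathbb E[x_hx_h^\top\mathbb I(m_h\le1)]$, computed for $\pi_j$ and $\mathcal C_j$. Put $F_j=0$ for other episodes, and let $A_k=B^{-2}I+\sum_{j\le k}F_j$.

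Take $\theta\in\mathcal C_{k,h}$ and $\delta=\theta-\theta_h^\star$. The confidence sets are nested, so Lemma 11 gives
$$\delta^\top F_j\delta\le\min\{1,28\bar{\mathrm D}_{j,h}(\theta)\}\qquad(j\le k).$$
By Lemma 1, $\delta^\top A_k\delta\le56\gamma+5$. Consequently
$$\delta^\top F_k\delta\le C\gamma\operatorname{tr}(A_k^{-1}F_k)\le C\gamma\log\frac{\det A_k}{\det A_{k-1}}.$$
The logarithms sum to at most $d\log(1+B^2K)$. Summing over $h$ proves the first bound.

For the second bound, repeat the argument without the indicator. By Lemma 11 this costs a factor $4B^2$. Taylor's theorem expresses $\mathrm{kl}_h$ as half the variance of $\phi^\top\delta$ under an intermediate parameter. Its probabilities are at most $e^{2B}$ times the true ones, so $\mathbb E\,\mathrm{kl}_h\le e^{2B}\,\mathbb E(x_h^\top\delta)^2$. ∎

### A.6 Proof of Theorem 6

Work on $\mathcal E$. Let $\pi^\circ$ maximize $J^\pi$ in episode $k$, so that $\pi^\circ\in\Pi_k$. If $\pi\in\Pi_k$ is optimal for $\Theta\in\mathcal C_k$, then
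$$J^{\pi^\circ}\le J_\Theta^{\pi^\circ}+w_k\le J_\Theta^\pi+w_k\le J^\pi+2w_k.\tag{5}$$
We bound the total loss $\sum_k(J^{\pi^\circ}-J^{\pi_k})$.

**Regular episodes.** Lemma 4 gives
$$w_k\le6\sqrt{v^{\pi_k}z_k(\pi_k)}+CdB^2H\,\ell_k(\pi_k).$$
For arbitrary initial states, the last terms sum to at most $C\Gamma$ by Lemma 5.

For a fixed initial state, Lemma 11 gives $\ell_k(\pi_k)\le4BH\rho_k$. The last term is then at most $\Lambda\rho_k/2$ if $C_1$ is large enough. The test in step 2 of the algorithm therefore implies
$$w_k\le12\sqrt{v^{\pi_k}z_k(\pi_k)}+\Lambda/K.$$

In both cases, (5), Cauchy–Schwarz and Lemma 5 bound the loss in regular episodes by $Cd\iota\sqrt{H\sum_kv^{\pi_k}}+C\Gamma$.

**Search batches.** A batch starting at episode $k$ has length at most $n=\lceil\Xi/\rho_k\rceil$, and $w_k<\Lambda\rho_k$. Since $\rho_k\le2$, inequality (5) bounds its loss by $C\Lambda\Xi$.

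To count the batches, consider a completed one, and let $k'$ be the episode after it. There are two cases.

*Case 1: $\bar\Theta\notin\mathcal C_{k'}$.* The convex set $\mathcal C_{k'}$ lies in a halfspace whose boundary passes through the centroid of $\mathcal C_k$. By (F2), the volume is multiplied by at most $1-1/e$. By Lemma 1, every $\mathcal C_{k,h}$ contains a ball of radius $1/(2K)$. This case therefore occurs at most $CdH\iota$ times.

*Case 2: $\bar\Theta\in\mathcal C_{k'}$.* By Lemmas 1 and 11, every $\Theta\in\mathcal C_{k'}$ satisfies
$$\mathbb E_q\mathrm D^\pi(\Theta^\star,\Theta)\le\mathbb E_q\mathrm{KL}^\pi(\Theta^\star\|\Theta)\le8BH\gamma/n.$$
This holds in particular for $\bar\Theta$. The triangle inequality for $\sqrt{\mathrm D}$ and Lemma 11 then give
$$\mathbb E_q\mathrm{KL}^\pi(\bar\Theta\|\Theta)\le128B^2H^2\gamma/n.$$
For large $C_2$, this is below the threshold in Lemma 3. Thus $\mathrm D^\pi(\bar\Theta,\Theta)\le\rho_k/8$ for all $\pi\in\Pi_k$ and $\Theta\in\mathcal C_{k'}$, and so $\rho_{k'}\le\rho_k/2$. With a fixed initial state, $\Pi_k$ and $\mathcal C_k$ both shrink, so $\rho_k$ is nonincreasing. Batches require $\rho_k>1/K$, so this case occurs at most $C\iota$ times.

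At most one batch is unfinished. The total loss in batches is therefore at most $CdH\iota\Lambda\Xi\le C\Gamma$, where we used $N_{d+1}\le2BN$ from Lemma 12.

**Conclusion.** Since $J^{\pi'_k}\le J^{\pi^\circ}$ in every episode, substituting $J=V-\eta v$ proves (2).

For $\eta>0$ and $y\ge0$, we have $Cd\iota\sqrt{Hy}-\eta y\le C'd^2H\iota^2/\eta$ for an absolute constant $C'$. Take $\eta=2C'd^2H\iota^2/b$, which is at most $1/H$ when $b\ge C\Gamma$. Let $\pi'_k$ be an optimal policy of least variance. The complement of $\mathcal E$ adds at most $H$ to the expected regret. This proves (3). ∎

### A.7 Proof of Theorem 7

Assume $v>0$. Put
$$b=\bar R(0),\qquad n=d-1,\qquad L=\lfloor(H-1)/2\rfloor\ge H/4,\qquad p=\frac1{8L},\qquad\alpha=\frac{\sqrt v}H,$$
and
$$\Delta=10^{-7}\,\frac{n^2\alpha L^2}{b},\qquad g=\frac{\alpha L\Delta}{192},\qquad m=\frac{4b}g.$$
Here $\Delta$ is the size of the logit perturbation, $g$ is a value gap, and $m$ bounds the number of exploratory episodes. Since $b\ge d^4H^3$,
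$$mp\Delta^2\le\frac{n^2}{60000},\qquad\Delta\le\frac{10^{-7}}{n^2L}.\tag{6}$$

**The code.** Let $\mu_0$ be uniform on the unit sphere of $\mathbb R^n$. The positivity sets of quadratic polynomials have VC dimension at most $(n+1)(n+2)/2$. By (F3), there is a set $\mathcal A$ of $\lceil e^{n/16}\rceil$ unit vectors whose uniform law $\mu_1$ agrees with $\mu_0$ on all these sets to within $\varepsilon=Cne^{-n/32}$. Integrating over level sets gives, for every quadratic polynomial $Q$,
$$|\mu_1(e^Q)-\mu_0(e^Q)|\le\varepsilon\max_{\|u\|=1}e^{Q(u)}.\tag{7}$$
Because $d\ge C\log H$, we may assume that
$$L\varepsilon e^{n/100}\le0.01,\qquad L|\mathcal A|e^{-n/8}\le0.01.$$

**The instances.** At step 1, the learner deterministically enters either a safe branch or a chain of $L$ states. At the $i$-th chain state, action $a\in\mathcal A$ succeeds with probability $q(\Delta a^\top u_i)$, where $u_i$ is an unknown unit vector and
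$$q(y)=\frac{pe^y}{1-p+pe^y}.$$
Success leads to a deterministic path paying $\alpha$ in each of the last $L$ steps. Failure leads to the next chain state. An episode with $L$ failures earns nothing.

This is an MNL-MDP with at most two reachable states. Use the features $\pm(a,1)/(2\sqrt2)$ and the parameter $\sqrt2\,(\Delta u_i,\log\frac p{1-p})$, whose norm is at most $2\log(11H)$.

A chain policy with logit perturbations $y_1,\dots,y_L$ has value
$$W(y)=\alpha L\Big(1-\prod_i(1-q(y_i))\Big).$$
Give the safe branch the deterministic return $W(\frac34\Delta\mathbf 1)$. Every return lies in $[0,\alpha L]$, so all these instances have $v^\star\le v$.

For $|y|\le1$ we have $p/e\le q(y)\le ep$. Hence
$$\partial_iW=\alpha L\,q(y_i)\prod_j(1-q(y_j))\ge\alpha Lp/6.$$
Changing all coordinates by $\Delta/4$ in the same direction therefore changes $W$ by at least $g$.

Let $\mathbb P_j$ be the law of the interaction when the $u_i$ are drawn independently from $\mu_j$.

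- Under $\mathbb P_0$, by (F4), with probability at least $0.99$ every $a^\top u_i$ is at most $1/2$. On such an instance the safe branch is optimal, $v^\star=0$, and each chain episode costs at least $g$.
- Under $\mathbb P_1$, the actions $a=u_i$ are available. Each safe episode costs at least $g$.

Let $E$ be the event that the learner enters the chain at most $m$ times. Since $R(0)\le b$, Markov's inequality gives $\mathbb P_0(E)\ge0.99\cdot\frac34$.

**The two priors are indistinguishable.** Stop the interaction when the learner first decides to exceed $m$ chain episodes, or after episode $K$. Include its random seed in the transcript, which then determines $E$.

Let $\mathbb Q$ be the law of the transcript when all $u_i=0$. For any $u_1,\dots,u_L\in\mathbb R^n$, the density with respect to $\mathbb Q$ is $\prod_if_i(u_i)$, where
$$\log f_i(u)=\sum_t\big[o_t\Delta a_t^\top u-A(\Delta a_t^\top u)\big],\qquad A(y)=\log(1-p+pe^y).$$
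The sum runs over the at most $m$ visits to chain state $i$, with actions $a_t$ and success indicators $o_t$. Thus $d\mathbb P_j/d\mathbb Q=\prod_i\mu_j(f_i)$.

On $[-1,1]$ we have $|A'''|\le ep$. So on the unit sphere, $\log f_i$ is within $\zeta=mp\Delta^3$ of a quadratic polynomial. By (7), for every transcript,
$$\mu_1(f_i)\ge(1-2\zeta)\,\mu_0(f_i)-\varepsilon\max_{\|u\|=1}f_i(u).\tag{8}$$

To bound the maximum, let $\tilde\mu$ be the centered Gaussian law with covariance $100I/n$. Its translate by a unit vector $u$ has divergence $n/200$ from $\tilde\mu$. Jensen's inequality therefore gives
$$\log\tilde\mu(f_i)\ge\mathbb E_{\xi\sim\tilde\mu}\log f_i(u+\xi)-\frac n{200}.$$
The linear part of $\log f_i$ is unchanged by this averaging. For $|y|\le1$ and a unit vector $a$,
$$\mathbb E\,A(y+\Delta a^\top\xi)-A(y)\le q(y)\big(\mathbb E\,e^{\Delta a^\top\xi}-1\big)\le\frac{300\,p\Delta^2}n.$$
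By (6), these terms sum to at most $n/200$. Hence
$$\max_{\|u\|=1}f_i(u)\le e^{n/100}\,\tilde\mu(f_i).$$

The function $\tilde\mu(f_i)\prod_{j\ne i}\mu_0(f_j)$ is a probability density with respect to $\mathbb Q$, so $\mathbb E_0[\tilde\mu(f_i)/\mu_0(f_i)]=1$. Divide (8) by $\mu_0(f_i)$ and multiply the nonnegative ratios over $i$ to obtain
$$\frac{d\mathbb P_1}{d\mathbb P_0}\ge1-2L\zeta-\varepsilon e^{n/100}\sum_i\frac{\tilde\mu(f_i)}{\mu_0(f_i)}.$$
By (6), $2L\zeta\le0.01$. Integrating over $E$ gives $\mathbb P_1(E)\ge\mathbb P_0(E)-0.02\ge1/2$.

**Conclusion.** If $m\le K/2$, then $R(v)\ge gK/4$. Otherwise $\bar R(v)\ge b=gm/4\ge gK/8$. Finally,
$$gb=\frac{10^{-7}}{192}\,n^2\alpha^2L^3\ge c\,d^2Hv.$$
In both cases $\bar R(0)\bar R(v)\ge c\,d^2HKv$. ∎

### A.8 Proof of Theorem 8

At the initial state, a safe action leads to reward $1/4$ in each of the remaining $H-1$ steps. The other actions, called risky, are unit vectors $a\in\mathbb R^{d-1}$ from a finite net. Choose the net so that every unit vector $u$ has an action with $\beta(1-a^\top u)\le\log2$.

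A risky action leads either to a good state, which pays $1$ at each remaining step, or to one of $\lceil e^\lambda/2\rceil\le U-1$ bad states, which pay nothing. The good state has feature $x_a/2$ and each bad state has feature $-x_a/2$. The vector $x_a$ and the parameter are
$$x_a=\big(\sqrt{1-\beta/B},\ \sqrt{\beta/B}\,a\big),\qquad\theta_u=B\big(-\sqrt{1-\beta/B},\ \sqrt{\beta/B}\,u\big),\qquad\|u\|\le1.$$
Since $x_a^\top\theta_u=\lambda-\beta(1-a^\top u)$, the odds of the good state lie between $e^{-\beta(1-a^\top u)}$ and twice that number.

- If $u=0$, every success probability is at most $2e^{-\beta}\le1/8$. Then $v^\star=0$, and each risky episode costs at least $(H-1)/8$.
- If $\|u\|=1$, some action succeeds with probability at least $1/3$. Each safe episode then costs at least $(H-1)/12$.

Let $m=\min\{K,N_{d-1}\}/16$, and let $E$ be the event of at most $m$ risky episodes. Lemma 12 gives $N_{d-1}\ge N/(2B)$. For small $c$, the hypothesis thus implies $R(0)\le m(H-1)/64$. By Markov's inequality, $E$ has probability at least $7/8$ when $u=0$.

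Couple the real run with an auxiliary run in which every risky action leads to a uniformly random bad state. The auxiliary actions do not depend on $u$, and the two runs agree until the first success.

When $u$ is uniform on the sphere, the runs separate within the first $\lfloor m\rfloor$ risky episodes with probability at most $2m/N_{d-1}\le1/8$. When $u=0$, this probability is at most $2me^{-\beta}\le1/8$. Hence $E$ has probability at least $5/8$ for uniform $u$.

On $E$, at least $K/2$ episodes are safe. Some unit vector $u$ therefore has expected regret at least $cHK$. The last assertion follows from $R(H^2)\ge R(0)$. ∎

## Appendix B: Technical Results

**Lemma 11 (Divergences of MNL transitions).** For parameters in $\mathcal B$, a single transition satisfies $\mathrm D\le\mathrm{KL}\le4B\,\mathrm D$. Trajectory laws satisfy $\mathrm D^\pi\le\mathrm{KL}^\pi\le4BH\,\mathrm D^\pi$.

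Moreover, let $x$ be the feature difference of two independent successors drawn from $p_\theta$, and let $\delta=\theta'-\theta$. Then
$$\mathbb E\min\{1,(x^\top\delta)^2\}\le28\,\mathrm D(p_\theta,p_{\theta'}),$$
$$2\,\mathrm{Var}_{p_\theta}(\phi^\top\delta)=\mathbb E(x^\top\delta)^2\le112B^2\,\mathrm D(p_\theta,p_{\theta'}).$$

*Proof.* If $|\log(P/Q)|\le t$, then $\mathrm D(P,Q)\le\mathrm{KL}(P\|Q)\le(2+t)\mathrm D(P,Q)$ (Yang and Barron, 1998). The gradient of $\log p_\theta$ has norm at most $1$. We may therefore take $t=2B$ for a transition and $t=2BH$ for a trajectory.

Put $y(s)=\log(p_{\theta'}(s)/p_\theta(s))$, so that $x^\top\delta=y(s')-y(s'')$. The first display follows from $\min\{1,y^2\}\le7(e^{y/2}-1)^2$ and
$$\min\{1,(y-y')^2\}\le2\min\{1,y^2\}+2\min\{1,y'^2\}.$$
The second follows because $|x^\top\delta|\le2B$. ∎

**Lemma 12 (Properties of the burn-in number).** For $n\ge1$,
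$$N_n\le N_{n+1}\le N_{n+2}\le(1+\beta/n)N_n,$$
$$e^{\beta-\beta^2/(2n)}\le N_n\le\min\{e^\beta,\ 2(1+\beta)^{n/2}\}.$$
For fixed $n$, the number $N_n$ has order $\beta^{(n-1)/2}$ as $\beta\to\infty$.

*Proof.* Write $N_n=e^\beta/M_n(\beta)$, where
$$M_n(\beta)=\mathbb E\,e^{\beta u_1}=\sum_{j\ge0}\frac{(\beta^2/4)^j}{j!\,(n/2)(n/2+1)\cdots(n/2+j-1)}.$$
The series shows that $M_n$ decreases in $n$, that $1\le M_n\le e^{\beta^2/(2n)}$, and that $M_n=M_{n+2}+(\beta/n)M'_{n+2}$. Also $M'_{n+2}\le M_{n+2}$, since $u_1\le1$.

These facts give the first display and both exponential bounds. Iterating the first display from $N_1\le2$ gives the polynomial bound. The last claim is Laplace's method applied to the density of $u_1$, which is proportional to $(1-u_1^2)^{(n-3)/2}$ for $n\ge2$. ∎

**Cited facts.**

- **(F1)** (Kiefer and Wolfowitz, 1960.) Every nonempty compact set $T\subset\mathbb R^d$ carries a probability measure $\xi$ such that $\max_{\delta\in T}(x^\top\delta)^2\le d\,\mathbb E_{\delta\sim\xi}(x^\top\delta)^2$ for all $x$.
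- **(F2)** (Grünbaum, 1960.) A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.
- **(F3)** (Vershynin, 2018, Section 8.3.) For a class of sets of VC dimension $D$, the empirical measure of $t$ independent samples has expected uniform error at most $C\sqrt{D/t}$.
- **(F4)** (Ball, 1997.) If $u$ is uniform on the unit sphere of $\mathbb R^n$ and $\|a\|=1$, then $\mathbb P(a^\top u\ge1/2)\le e^{-n/8}$.
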